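\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[a4paper,margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}[1]{\operatorname{lev}_{\le #1}}

\begin{document}

\title[A random walk on cutting spheres]{A Random Walk on Cutting Spheres for Weakly Convex Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

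\begin{abstract}
The Cutting spheres method of Bednarczuk, Bruccola, Pesquet and Rutkowski computes a nearest point of a set defined by weakly convex constraints. Each iteration requires the global solution of a nonconvex quadratic program whose size keeps growing. We ask how much work is needed when only the convex relaxation of the problem may be solved.

The feasible set of this relaxation is a convex subset of hyperbolic space, and its mean width $W$ controls the answer. A single sphere performing a random walk finds a global $\eps$-solution in $\R^n$ after $\widetilde O(n^2(1+W))$ convex programs. No smoothness is assumed, and no factor exponential in $n$ is hidden. For one constraint with Lipschitz gradient, the cost of testing an infeasible level is polynomial in the least number of cuts that exclude it, uniformly in the dimension.

At nondegenerate solutions with one active constraint, we determine this least number up to a polynomial in $n$ and a logarithm of the conditioning: per digit of accuracy, it is the square root of a ratio of two Hessian determinants. As an application, the norm can be maximized over a polytope with $k$ vertices by $\widetilde O(kn^2)$ linear programs.
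\end{abstract}

\keywords{Weak convexity, Quadratic cuts, Convex relaxation, Random walk, Hyperbolic mean width}
\maketitle

\section{Introduction}

Let $n\ge2$ and $I=\{1,\dots,m\}$. This paper is about the problem
\begin{equation}\label{P}\tag{P}
\underset{x\in\A}{\text{minimize}}\ \ J(x)=\|x\|^2,\qquad
\A=\{x\in\R^n\mid(\forall i\in I)\ f_i(x)\le0\},
\end{equation}
where each $f_i\colon\R^n\to\R$ comes with a constant $a_i\ge0$ such that $h_i=f_i+a_i\|\cdot\|^2$ is convex. The optimal value is denoted by $J^*$, with $J^*=+\infty$ if $\A=\varnothing$. Problems with a weakly convex objective reduce to this form \cite[Theorem 2.1]{BBPR}.

A \emph{quadratic cut} of $f_i$ at $y\in\R^n$ is a function
\begin{equation}\label{cut}
q(x)=h_i(y)+\langle g,x-y\rangle-a_i\|x\|^2,\qquad g\in\partial h_i(y).
\end{equation}
It \emph{removes} the points where $q>0$. These points are infeasible, since $q\le f_i$, and they form a ball if $a_i>0$. The Cutting spheres algorithm \cite[Algorithm 1]{BBPR} minimizes $J$ over the points not yet removed, adds the cuts of the constraints violated at the minimizer, and repeats. Its cluster points solve \eqref{P} \cite[Theorem 5.3]{BBPR}, but its subproblems belong to an NP-hard class.

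The same paper writes down a convex relaxation \cite[(2.9)]{BBPR}, in which $\|x\|^2$ is replaced by a variable $\sigma\ge\|x\|^2$. The relaxation is not used in its algorithms. It can, however, be applied to the distance from any point $b$, and it then yields a ball around $b$ that contains no feasible point. This suggests our question: \emph{if only this relaxation may be solved, with a moving center $b$, how many times must it be solved to obtain a global solution?}

\subsection{Related works}
No iteration bound in terms of the accuracy is given in \cite{BBPR}. The variant in \cite{Bruccola} keeps the nonconvex subproblems. Lower envelopes of quadratic minorants were used earlier in \cite{BC}.

Instance-dependent bounds are best understood for Lipschitz functions, where the number of evaluations is compared with the integral of a negative power of the optimality gap \cite{HJL,BCG,Zhao}. Our width is an analogue of that integral. The upper bound of \cite{BCG} carries a constant of order $128^n$, and the most recent upper and lower bounds still differ by a factor exponential in $n$; see \cite[Section 3]{Zhao}.

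Near a nondegenerate minimizer, the size of a branch-and-bound tree is the subject of the cluster problem \cite{DK,WSB,KB}. A Hessian determinant appears in Neumaier's volume estimate of the number of boxes \cite{Neumaier}. These estimates concern boxes and do not bound the size of an arbitrary family of cuts from below. Branching on overlapping balls was proposed in \cite{FGF}, with exponentially many children per ball.

Several of our tools are classical. Walking up and down a hierarchy of subproblems is the idea of Sinclair and Jerrum \cite{SJ} and of simulated tempering \cite{MP}. We analyze the walk as an electrical network \cite[Chapter 2]{LP}. Section \ref{s:cuts} uses Rogers' method of random covering \cite{Rogers}. Related coverings adapted to a convex body, with losses exponential in $n$, appear in \cite{NNR,AFM}.

\subsection{Contribution}
We call $x$ an \emph{$\eps$-solution} if $J(x)\le J^*+\eps$ and $f_i(x)\le a_i\eps$ for every $i\in I$. Our \emph{Wandering sphere algorithm} stores one sphere and solves at most one convex program per step. Combined with bisection, it finds an $\eps$-solution with probability at least $9/10$ in
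\[
\widetilde O\big(n^2(1+W)\big)
\]
steps (Theorem \ref{th:P}). Here $W$ is the hyperbolic mean width of a truncated level set of the relaxation. The notation $\widetilde O$ hides powers of $\ln(nR^2/\eps)$ and $\ln(2+W)$, where $R^2$ is a known bound on $J^*$.

We then compare this cost with lower bounds. Let $N(\alpha)$ be the least number of cuts that together remove $\lev\alpha J=\{x\mid J(x)\le\alpha\}$. Up to polynomials in $n$ and $\ln(R^2/\eps)$, the cost of testing the level $\alpha$ is at most
\begin{itemize}
\item $(\alpha/\eps)^{n/2}$, which is optimal in the worst case (Proposition \ref{pr:worst});
\item $3^{n/2}N(\alpha)$ on every instance, smooth or not, if the $a_i$ are at least twice as large as necessary (Theorem \ref{th:lower});
\item an absolute power of $N(\alpha)$ if $m=1$ and $\nabla f_1$ is $a_1$-Lipschitz (Theorem \ref{th:lower}).
\end{itemize}
Conversely, the width bounds $N(\alpha)$ up to a polynomial in $n$ (Theorem \ref{th:upper}). For nondegenerate problems this leads to a two-sided estimate of $N(J^*-\eps)$ in terms of determinants. We also obtain a linear rate for the original Cutting spheres algorithm on such problems (Theorem \ref{th:det}).

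Throughout, we count exact solutions of convex programs and assume exact sampling of real random variables. Bit complexity is not considered.

\subsection{Motivation}
The cost of global optimization is typically $c^n$, with $c$ depending on the instance. An analysis that loses a further factor $C^n$ cannot identify $c$, and it cannot recognize the instances that are easy in high dimension. For this reason we allow only polynomial losses in the main bound.

\subsection{Organization of the paper}
\begin{itemize}
\item Section \ref{s:relax} introduces the relaxed set and its width.
\item Section \ref{s:alg} describes the Wandering sphere algorithm.
\item Section \ref{s:comp} bounds its complexity.
\item Section \ref{s:cuts} relates the width to the least number of cuts.
\item Section \ref{s:det} treats nondegenerate solutions.
\item Section \ref{s:poly} applies the algorithm to norm maximization over a polytope.
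\end{itemize}

\section{About the relaxed set}\label{s:relax}

We write $B(b,t)$ for the closed ball of $\R^n$ with center $b$ and radius $t$. We set $\B=B(0,1)$ and $\omega_n=\operatorname{vol}\B$.

\subsection{Spheres excluded by the relaxation}
For $\alpha\ge0$, define the compact convex set
\[
K_\alpha=\{(x,\sigma)\in\R^n\times\R\mid\|x\|^2\le\sigma\le\alpha,\ (\forall i\in I)\ h_i(x)\le a_i\sigma\}.
\]
For $b\in\R^n$, consider the convex program
\begin{equation}\label{R}\tag{R$_{\alpha,b}$}
\underset{(x,\sigma)\in K_\alpha}{\text{minimize}}\ \ \sigma-2\langle b,x\rangle+\|b\|^2 .
\end{equation}
Its value is denoted by $r_\alpha(b)^2$, and is $+\infty$ if $K_\alpha=\varnothing$. The \emph{height} of $(x,\sigma)\in K_\alpha$ is $s=(\sigma-\|x\|^2)^{1/2}$. In the variables $(x,s)$, the set $K_\alpha$ becomes
\[
C_\alpha=\{(x,s)\in\R^n\times\R_+\mid\|x\|^2+s^2\le\alpha,\ (\forall i\in I)\ f_i(x)\le a_is^2\},
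\]
and the objective of \eqref{R} is the square of $d_b(x,s)=(\|x-b\|^2+s^2)^{1/2}$. For $\eps>0$, we set
\[
C_{\alpha,\eps}=\{(x,s)\in C_\alpha\mid s^2\ge\eps\}.
\]

\begin{lemma}\label{le:r}\
\begin{enumerate}
\item If $K_\alpha\ne\varnothing$, then $r_\alpha$ is $1$-Lipschitz, and $r_\alpha(b)\le\|b-\xi\|$ for every $\xi\in\A\cap\lev\alpha J$.
\item If $K_\alpha\ne\varnothing$, then for almost every $b$ the solution to \eqref{R} is unique and is an extreme point of $K_\alpha$.
\item If $t<r_\alpha(b)$, then $B(b,t)\cap\lev\alpha J$ is removed by at most $n+2$ cuts.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number $r_\alpha(b)$ is the Euclidean distance from $(b,0)$ to $C_\alpha$, and $(\xi,0)\in C_\alpha$.

(ii) If $(x,\sigma)$ is a solution, then $2x$ is a subgradient at $b$ of the convex function $\|\cdot\|^2-r_\alpha^2$. This function is differentiable almost everywhere, and there $x$ and $\sigma$ are unique. A unique minimizer of a linear function is an extreme point.

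(iii) The compact convex set
\[
Z=\{(x,\sigma)\mid\|x\|^2\le\sigma\le\alpha,\ \sigma-2\langle b,x\rangle+\|b\|^2\le t^2\}
\]
does not meet $K_\alpha$. Hence no point of $Z$ satisfies all the linear inequalities $h_i(y)+\langle g,x-y\rangle\le a_i\sigma$ associated with \eqref{cut}. By Helly's theorem in $\R^{n+1}$, the same holds for some $n+2$ of them. Finally, $(x,\|x\|^2)\in Z$ for every $x\in B(b,t)\cap\lev\alpha J$.
\end{proof}

\subsection{Width and profile}

\begin{definition}
Let $E\subset\R^n\times\,]0,+\infty[$ be compact. Its \emph{profile} and its \emph{width} are
\[
V_E(t)=\frac{\operatorname{vol}\{b\mid\min_Ed_b\le t\}}{\omega_nt^n},\qquad
W(E)=\iint_{\{\min_Ed_b\le t\le\max_Ed_b\}}\frac{db\,dt}{\omega_nt^{n+1}} .
\]
Both vanish if $E=\varnothing$, and both are nondecreasing in $E$.
\end{definition}

\begin{remark}
The map $(x,s)\mapsto(x,\|x\|^2+s^2)$ takes the half-space model of hyperbolic $(n+1)$-space to a projective model, in which geodesics are straight. Thus $C_\alpha\cap\{s>0\}$ is hyperbolically convex. So is $C_{\alpha,\eps}$, its intersection with a horoball. The hemispheres $\{d_b=t\}$ are hyperbolic hyperplanes, and $db\,dt/t^{n+1}$ is the invariant measure on hyperplanes \cite{Santalo}. Hence $W(C_{\alpha,\eps})$ is the measure of the hyperplanes meeting this convex set, that is, its mean width. The proofs below do not depend on this interpretation.
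\end{remark}

\begin{lemma}\label{le:V}
Let $E\subset\R^n\times\,]0,+\infty[$ be compact.
\begin{enumerate}
\item For $0<\delta\le T$, we have $\int_\delta^TV_E(t)\,dt/t\le W(E)+\ln(T/\delta)$. If $E$ has a point of height $\delta$, the lower limit of integration can be replaced by $0$.
\item If $\|x\|^2+s^2\le R^2$ on $E$, then $W(E)\le6+\int_0^{nR}V_E(t)\,dt/t$.
\item Let $y_1,\dots,y_k\in\R^n$ and $S_1,\dots,S_k\in\R^{n\times n}$. If every $(x,s)\in E$ satisfies $x\in y_l+sS_l\B$ for some $l$, then
\[
(\forall t>0)\quad V_E(t)\le\sum_{l=1}^k\det(\Id+S_lS_l^\top)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $E\neq\varnothing$.

(i) Fix $(x_0,s_0)\in E$. A pair $(b,t)$ with $\min_Ed_b\le t$ is either counted in $W(E)$ or satisfies $d_b(x_0,s_0)<t$. In the second case, $t>s_0$ and $b\in B(x_0,t)$. Integration gives both claims.

(ii) A pair counted in $W(E)$ satisfies $|\,\|b\|-t|\le R$. For $t\ge nR$, we have $(1+R/t)^n-(1-R/t)^n\le2enR/t$. These values of $t$ therefore contribute at most $2e<6$.

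(iii) If $x=y_l+sS_lv$ with $v\in\B$ and $d_b(x,s)\le t$, then
\[
b-y_l=S_l(sv)+(b-x),\qquad\|sv\|^2+\|b-x\|^2\le t^2 .
\]
So $b-y_l$ lies in the image of a ball of radius $t$ under the matrix $[S_l\ \ \Id]$. This image is the ellipsoid $t(\Id+S_lS_l^\top)^{1/2}\B$.
\end{proof}

\section{Wandering sphere algorithm}\label{s:alg}

Fix $R>0$, $\eps\in\,]0,R^2]$ and $\alpha\in[0,R^2]$. Set
\[
t_j=nR\,2^{-j/n},\qquad L=\big\lceil n\log_2(nR/\sqrt\eps)\big\rceil,
\]
so that $t_L\le\sqrt\eps$. A \emph{state} is either a symbol $o$, called the root, or a pair $(b,j)$. The pair represents the sphere with center $b$ and radius $t_j$, and $j$ is its \emph{depth}. From $o$, we propose $(b,0)$ with $b$ uniform in $B(0,(n+1)R)$. From $(b,j)$, we propose
\begin{equation}\label{moves}
\begin{cases}
(b,j+1)&\text{with probability }1/2,\\
(b,j-1),\text{ or }o\text{ if }j=0,&\text{with probability }1/4,\\
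(b+t_jZ/n,\,j)&\text{with probability }1/4,
\end{cases}
\end{equation}
where $Z$ is a standard Gaussian vector. A proposed sphere is rejected if the relaxation excludes it.

\begin{algorithm}[H]
\caption{Wandering sphere at level $\alpha$, with error probability $\eta\in\,]0,1[$}\label{alg}
\begin{algorithmic}[1]
\STATE If $K_\alpha=\varnothing$, \textbf{return} \textsc{empty}.
\FOR{$\lceil1000L\ln(1/\eta)\rceil$ excursions}
\STATE $X\leftarrow o$
\REPEAT
\STATE Draw a proposal $Y$ from $X$.
\IF{$Y=(b,j)$}
\STATE Compute a solution $(x,\sigma)$ to \eqref{R}.
\STATE If $\sigma-\|x\|^2\le\eps$, \textbf{return} $x$.\label{line:stop}
\STATE If $r_\alpha(b)\le t_j$, set $X\leftarrow Y$.
\ELSE
\STATE $X\leftarrow o$
\ENDIF
\UNTIL{$X=o$}
\ENDFOR
\STATE \textbf{return} \textsc{empty}.
\end{algorithmic}
\end{algorithm}

A \emph{step} is one pass through the inner loop. For the analysis, suppose that $K_\alpha\ne\varnothing$ and let $U_j=\{b\mid r_\alpha(b)\le t_j\}$. Let $(X_k)_{k\ge0}$ be the Markov chain on
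\[
\{o\}\cup\bigcup_{j=0}^L\big(U_j\times\{j\}\big)
\]
that uses the above proposals and stays in place when a proposal leaves this set. Its kernel is denoted by $\mathsf P$. Algorithm \ref{alg} follows this chain until it stops. It stops at the latest when the chain enters depth $L$, because then $\sigma-\|x\|^2\le r_\alpha(b)^2\le\eps$.

\begin{lemma}\label{le:rev}
The chain is reversible with respect to the finite measure $\pi$ that equals $\pi_j(db)=db/(\omega_nt_j^n)$ on $U_j\times\{j\}$ and gives the root the mass $\pi(o)=\frac14(1+1/n)^n\in[1/2,e/4]$.
\end{lemma}

\begin{proof}
The Gaussian proposal is symmetric. For changes of depth, $\frac12\pi_j=\frac14\pi_{j+1}$ on $U_{j+1}\subset U_j$. For the root, $U_0\subset B(0,(n+1)R)$ and $\pi(o)/((n+1)R)^n=1/(4t_0^n)$.
\end{proof}

\section{Complexity of the Wandering sphere algorithm}\label{s:comp}

\subsection{Testing one level}
We first bound the length of an excursion, and then its probability of success. For a compact set $E$ of points of positive height, let
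\[
\Omega(E)=1+2\sum_{j=0}^{L-1}V_E(t_j).
\]
Since $t^nV_E(t)$ is nondecreasing, $\int_{t_j}^{t_{j-1}}V_E(t)\,dt/t\ge V_E(t_j)/(2n)$. Lemma \ref{le:V}(i) therefore gives
\begin{equation}\label{OmW}
\Omega(E)\le1+4nW(E)+4L\ln2\le4\big(nW(E)+L\big).
\end{equation}

\begin{lemma}\label{le:length}
Let $E\subset C_{\alpha,\eps}$ be a compact set containing every point of height greater than $\sqrt\eps$ that comes from an extreme point of $K_\alpha$. Then an excursion of Algorithm \ref{alg} takes at most $\Omega(E)$ steps in expectation.
\end{lemma}

\begin{proof}
Let $S=\{(b,j)\mid 0\le j<L,\ \min_Ed_b\le t_j\}$. Every step but the first starts from an accepted pair at which line \ref{line:stop} did not stop the algorithm. By Lemma \ref{le:r}(ii), this pair lies in $S$ almost surely. Let $\tau$ be the first positive time at which the chain is at $o$. By reversibility,
\[
(\forall k\ge1)\quad\pi(o)\,\mathbb P_o(\tau>k,\ X_k\in S)=\int_S\mathbb P_v(\tau=k)\,\pi(dv).
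\]
Summing over $k$ shows that the expected number of visits to $S$ before $\tau$ is at most $\pi(S)/\pi(o)\le2\sum_{j<L}V_E(t_j)$.
\end{proof}

The next lemma says that the Gaussian move connects a ball efficiently to the concentric ball of half its volume.

\begin{lemma}\label{le:overlap}
Let $\lambda=2^{-1/n}$, let $g$ be the density of $Z/n$, and let $\phi\colon\B\to\R$ be bounded and measurable. The means $\bar\phi$ and $\bar\phi'$ of $\phi$ over $\B$ and $\lambda\B$ satisfy
\[
(\bar\phi-\bar\phi')^2\le\frac{180}{\omega_n}\int_\B\int_\B(\phi(b)-\phi(c))^2g(c-b)\,dc\,db .
\]
\end{lemma}

\begin{proof}
Let $b=\beta v$ with $\|v\|=1$ and $0\le\beta\le1$. Write $Z=-Z_1v+Z'$ with $Z'\perp v$, and let $c=b+Z/n$. Consider the event
\[
1\le Z_1\le\sqrt2,\qquad\|Z'\|^2\le2(n-1).
\]
The first condition has probability greater than $0.07$. The second is independent of it and has probability at least $1/2$, by Markov's inequality. On this event,
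\[
\|c\|^2\le\max\Big\{\Big(1-\frac1n\Big)^2,\frac2{n^2}\Big\}+\frac{2(n-1)}{n^2}\le1 .
\]
Moreover, $\|c-\lambda b\|\le\|c-b\|$, because $0\le(1-\lambda)\beta\le1/n\le Z_1/n$. Consequently,
\[
\int_\B\min\{g(c-b),g(c-\lambda b)\}\,dc\ge\frac1{30}.
\]
With $F(b)=\int_\B(\phi(b)-\phi(c))^2g(c-b)\,dc$, it follows that
\[
(\phi(b)-\phi(\lambda b))^2\le60\big(F(b)+F(\lambda b)\big).
\]
Average over $b\in\B$ and apply Jensen's inequality. The mean of $F(\lambda b)$ is at most twice that of $F(b)$, since $\lambda^n=1/2$.
\end{proof}

\begin{lemma}\label{le:descent}
If $J^*\le\alpha$, then the chain started at $o$ reaches depth $L$ before returning to $o$ with probability $p\ge1/(1000L)$.
\end{lemma}

\begin{proof}
Let $\phi(v)$ be the probability of hitting depth $L$ before $o$ when starting from $v$. Thus $\phi(o)=0$, $\phi=1$ at depth $L$, and $\phi=\mathsf P\phi$ at all other states. Also $p=\mathsf P\phi(o)$. Since $\pi$ is invariant,
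\begin{equation}\label{energy}
\En:=\frac12\iint(\phi(v)-\phi(w))^2\,\pi(dv)\mathsf P(v,dw)
=\int(\phi-1)(\phi-\mathsf P\phi)\,d\pi=\pi(o)\,p .
\end{equation}
Split $\En$ according to the type of move. Let $\En_o$ collect the moves to and from the root, $\En_j$ those within depth $j$, and $\En_j'$ those between depths $j$ and $j+1$.

Take $\xi\in\A\cap\lev\alpha J$. By Lemma \ref{le:r}(i), $B(\xi,t_j)\subset U_j$, and $\pi_j$ is a probability measure on this ball. Let $\bar\phi_j$ and $\bar\phi_j'$ be the means of $\phi(\cdot,j)$ over $B(\xi,t_j)$ and $B(\xi,t_{j+1})$. We bound each energy from below by keeping only the moves inside these balls. Jensen's inequality and \eqref{moves} give
\[
\bar\phi_0^{\,2}\le4\En_o,\qquad(\bar\phi_{j+1}-\bar\phi_j')^2\le4\En_j'.
\]
The Gaussian moves enter $\En_j$ with the factor $1/8$. After rescaling, Lemma \ref{le:overlap} thus gives
\[
(\bar\phi_j'-\bar\phi_j)^2\le1440\,\En_j .
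\]
Now
\[
1=\bar\phi_L=\bar\phi_0+\sum_{j<L}(\bar\phi_j'-\bar\phi_j)+\sum_{j<L}(\bar\phi_{j+1}-\bar\phi_j').
\]
By the Cauchy--Schwarz inequality and \eqref{energy},
\[
1\le(4+1444L)\,\En\le1448L\cdot\frac e4\cdot p\le1000Lp.\qedhere
\]
\end{proof}

Note that the bound on $p$ does not depend on the constraints. Spheres that contain no feasible point lengthen an excursion, but they cannot bring its probability of success below $1/(1000L)$.

\begin{theorem}\label{th:level}
Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item Any returned point $x$ satisfies $J(x)\le\alpha$ and $f_i(x)\le a_i\eps$ for every $i\in I$.
\item If $J^*\le\alpha$, it returns a point with probability at least $1-\eta$.
\item For every set $E$ as in Lemma \ref{le:length}, and in particular for $E=C_{\alpha,\eps}$, its expected number of steps is at most $\lceil1000L\ln(1/\eta)\rceil\,\Omega(E)$.
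\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from the description of $C_\alpha$. Part (ii) follows from Lemma \ref{le:descent} and the independence of the excursions. Part (iii) follows from Lemma \ref{le:length}.
\end{proof}

\subsection{Solving Problem (P)}
Plain bisection on $\alpha$ is not enough, because a level well above $J^*$ may have a very large width. We therefore interrupt slow tests and treat their level as too high.

Let $Q=\lceil R^2/\eps\rceil$, $\alpha_l=lR^2/Q$ and $\ell=\lceil\log_2(Q+2)\rceil$. Round $k=1,2,\dots$ bisects the integer interval $[l_-,l_+]=[-1,Q+1]$ until $l_+=l_-+1$, which takes at most $\ell$ tests. To test $l$, run Algorithm \ref{alg} at level $\alpha_l$ with $\eta=2^{-k}/(20\ell)$ for at most $2^k$ steps. Set $l_-=l$ if it answers \textsc{empty}, and $l_+=l$ otherwise. If the test at the final $l_+$ returned a point, output this point. If not, start the next round.

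\begin{theorem}\label{th:P}
Suppose that $J^*\le R^2$. Let $W=W(C_{J^*+\eps,\eps})$ and $\Omega=\Omega(C_{J^*+\eps,\eps})$. With probability at least $9/10$, this procedure outputs an $\eps$-solution to \eqref{P} within
\[
O\big(\ell^2L\,\Omega\ln(L\Omega)\big)=\widetilde O\big(n^2(1+W)\big)
\]
steps. The implied constants are absolute.
\end{theorem}

\begin{proof}
The probability that some test answers \textsc{empty} at a level $\alpha\ge J^*$ is at most $\sum_k2^{-k}/20=1/20$. Outside this event, each round ends with $\alpha_{l_-}<J^*$. Hence $l_+\le Q$ has been tested, and $\alpha_{l_+}<J^*+\eps$. Any output is then an $\eps$-solution, and a round can fail only if a test at a level below $J^*+\eps$ is interrupted.

By Theorem \ref{th:level}(iii) and Markov's inequality, such an interruption occurs in round $k$ with probability at most
\[
\ell\,2^{-k}\big\lceil1000L\ln(20\ell2^k)\big\rceil\,\Omega .
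\]
Since $\ell=O(L)$, this is at most $1/20$ for some $k$ with $2^k=O(\ell L\Omega\ln(L\Omega))$. The first $k$ rounds take at most $\ell2^{k+1}$ steps. The second form of the bound follows from \eqref{OmW}.
\end{proof}

\begin{remark}
Suppose that all $a_i>0$, and that there are points $y_l$ and positive definite matrices $G_l$ such that
\[
(\forall x\in\lev{J^*}J)\quad\max_{i\in I}f_i(x)/a_i\ge\min_{1\le l\le k}\langle G_l(x-y_l),x-y_l\rangle .
\]
Every $(x,s)\in C_{J^*+\eps,\eps}$ satisfies $J(x)\le J^*$, so Lemma \ref{le:V}(iii) gives $\Omega\le1+2L\sum_l\det(\Id+G_l^{-1})^{1/2}$. The procedure does not need to know the $y_l$ or the $G_l$.
\end{remark}

\subsection{The worst case}
The lower bound below is the hidden-well argument of \cite{NY}, extended to methods that can also solve \eqref{R}.

\begin{proposition}\label{pr:worst}
Let $0<\eps<\alpha$. For every instance, $\Omega(C_{\alpha,\eps})\le1+2L(\alpha/\eps)^{n/2}$. Conversely, consider a randomized method making at most $k$ queries. Each query asks either for values and subgradients at a point, or for a solution to \eqref{R}. If the method satisfies Theorem \ref{th:level}(i)--(ii) on all instances, then $k+1\ge(1-\eta)(\alpha/\eps)^{n/2}$.
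\end{proposition}

\begin{proof}
On $C_{\alpha,\eps}$ we have $\|x\|^2\le(\alpha/\eps-1)s^2$, so the upper bound follows from Lemma \ref{le:V}(iii).

For the converse, take $m=1$, $a_1=1$ and $\eps<\tau^2<\alpha$. With $\xi$ uniform in $\lev\alpha J$, let
\[
f_\xi(x)=\tau^2-(\tau-\|x-\xi\|)_+^2 .
\]
Then $f_\xi(\xi)=0$. The function $f_\xi(x)+\|x-\xi\|^2$ is convex and increasing in $\|x-\xi\|$, so $f_\xi+\|\cdot\|^2$ is convex.

Fix the random choices of the method and run it on the constant function $\tau^2$. Mark the query points, the $x$-components of the solutions to \eqref{R}, which are unique, and the output if there is one. Suppose that $\xi$ is farther than $\tau$ from all marked points. Then the run on $f_\xi$ is identical, because a strict local minimizer of a convex program is its unique solution. This run cannot return a point with $f_\xi\le\eps$. Hence $1-\eta\le(k+1)(\tau^2/\alpha)^{n/2}$, and we let $\tau^2\downarrow\eps$.
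\end{proof}

\section{The width and the number of cuts}\label{s:cuts}

In this section $0\le\alpha<J^*$, so that $N(\alpha)$ is finite and all points of $C_\alpha$ have positive height.

The number $N(\alpha)$ is a lower bound for more than the algorithms of \cite{BBPR}. Suppose that a deterministic method, correct for all instances with the given $a_i$, concludes that $J^*>\alpha$ from values and subgradients at $k$ points. Replacing each $f_i$ by the maximum of its $k$ cuts gives an instance consistent with the same answers. Therefore $mk\ge N(\alpha)$.

\begin{theorem}\label{th:upper}
There is an absolute constant $c$ such that, if $C_\alpha$ has a point of height $s_0$, then
\[
N(\alpha)\le c\,n^3\ln n\,\Big(W(C_\alpha)+\ln\frac{2n\sqrt\alpha}{s_0}\Big).
\]
\end{theorem}

\begin{proof}
Write $r=r_\alpha$, $T=2n\sqrt\alpha$ and $\lambda=1-1/n$. Let $\mu$ be the measure $db/(\omega_nr(b)^n)$ on $\{r\le T\}$. By Fubini's theorem and Lemma \ref{le:V}(i), its total mass is
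\begin{equation}\label{mass}
|\mu|=V_{C_\alpha}(T)+n\int_0^TV_{C_\alpha}(t)\frac{dt}t\le2+n\Big(W(C_\alpha)+\ln\frac T{s_0}\Big).
\end{equation}

For $\xi\in\lev\alpha J$, let $\Gamma_\xi=\{b\mid\|b-\xi\|\le\lambda r(b)\}$. Since $r(\xi)\le2\sqrt\alpha$ and $r$ is $1$-Lipschitz, $r\le T$ on $\Gamma_\xi$. A ray $\{\xi+tv\mid t\ge0\}$ with $\|v\|=1$ meets $\Gamma_\xi$ for $t$ in an interval $[0,t^*]$, where $r(\xi+t^*v)=t^*/\lambda$. For $t\in[\lambda t^*,t^*]$, we have $r(\xi+tv)\le t^*/\lambda+t^*/n\le t^*/\lambda^2$. Integration in polar coordinates gives
\begin{equation}\label{frac}
\mu(\Gamma_\xi)\ge\lambda^{2n}(1-\lambda^n)\ge1/32 .
\end{equation}
If $b\in\Gamma_\xi$, then $r(\xi)\le2r(b)$, and therefore
\begin{equation}\label{incl}
B\big(\xi,r(\xi)/(3n)\big)\subset\operatorname{int}B(b,r(b)).
\end{equation}

Choose a maximal family of points $\xi_l\in\lev\alpha J$ such that the balls $B(\xi_l,r(\xi_l)/(9n))$ are disjoint. Each of these balls has $\mu$-measure at least $(9n+1)^{-n}$, so there are at most $(10n)^n|\mu|$ of them. By maximality and the Lipschitz property, every point of $\lev\alpha J$ is within $2r(\xi_l)/(9n-1)\le r(\xi_l)/(3n)$ of some $\xi_l$.

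Draw $\lceil32|\mu|\,n\ln(10n)\rceil$ independent centers from $\mu/|\mu|$. By \eqref{frac}, each $\Gamma_{\xi_l}$ is missed with probability at most $(10n)^{-n}$. For some outcome, at most $|\mu|$ of these sets are missed, and we add the corresponding points $\xi_l$ as centers. By \eqref{incl}, the open balls of radius $r(b)$ around the chosen centers $b$ cover $\lev\alpha J$. By compactness, slightly smaller closed balls still cover it. Lemma \ref{le:r}(iii) and \eqref{mass} complete the proof.
\end{proof}

We now bound the profile in terms of $N(\alpha)$. By Theorem \ref{th:level}(iii), for fixed $\eta$, the expected cost of Algorithm \ref{alg} is at most $O(L^2)$ times either bound below.

\begin{theorem}\label{th:lower}
Suppose that $a_i>0$ for every $i\in I$.
\begin{enumerate}
\item If every $f_i+\frac{a_i}2\|\cdot\|^2$ is convex, then $\sup_tV_{C_\alpha}(t)\le3^{n/2}N(\alpha)$.
\item If $m=1$ and $\nabla f_1$ is $a_1$-Lipschitz, then $\sup_tV_{C_\alpha}(t)\le N(\alpha)^{100}$.
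\end{enumerate}
\end{theorem}

\begin{proof}
(i) A cut of $f_i$ at $y$ satisfies $q(x)\le f_i(x)-\frac{a_i}2\|x-y\|^2$. If $(x,s)\in C_\alpha$ and this cut removes $x$, then $\|x-y\|^2\le2s^2$. Apply Lemma \ref{le:V}(iii), with $S_l=\sqrt2\,\Id$, to the base points of an optimal family of cuts.

(ii) We drop the index, normalize $a=1$, and assume that $C_\alpha\ne\varnothing$. The function $h$ is $1$-strongly convex and has a $3$-Lipschitz gradient. The convex set $G=\{h\le\alpha\}$ contains $x$ whenever $(x,s)\in C_\alpha$, so it meets $\lev\alpha J$. It misses the sphere $\{J=\alpha\}$, since a common point would be feasible. Hence $G\subset\{J<\alpha\}$.

Let $p$ minimize $h$, and set
\[
\varrho^2=\alpha-h(p),\qquad\delta^2=\alpha-\|p\|^2,\qquad\theta=\varrho^2/\delta^2<1 .
\]
Then $B(p,\varrho\sqrt{2/3})\subset G\subset B(p,\varrho\sqrt2)$. If $\varrho=0$, the profile is at most $1$, so suppose that $\varrho>0$.

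Let $v$ range over the unit sphere of an $(n-1)$-dimensional subspace orthogonal to $p$. Then $J(p+\delta v)=\alpha$. The affine part of a cut is at most $\alpha$ on $G$, and it exceeds $\alpha$ at each point $p+\delta v$ that the cut removes. The corresponding vectors $v$ therefore lie in a cap $\{\langle v,w\rangle>\sqrt{2\theta/3}\}$ with $\|w\|=1$. This cap has normalized measure at most $e^{-(n-1)\theta/3}$ \cite[Lemma 2.2]{Ball}. Thus
\begin{equation}\label{Ntheta}
N(\alpha)\ge e^{n\theta/6}.
\end{equation}
If $\theta\ge1/28$, then $3^{n/2}\le N(\alpha)^{93}$, and the result follows from (i).

If $\theta<1/28$, let $\gamma=1/(7\theta)>4$ and $\Psi=\gamma(h-\alpha)+\alpha-J$. This function is $(\gamma-2)$-strongly convex, and $\Psi\le f$ on $G$. Let $x_0$ minimize it over $G$. We claim that $\Psi(x_0)\ge0$. This is clear if $h(x_0)=\alpha$. Otherwise $2x_0=\gamma\nabla h(x_0)$, so
\[
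\|x_0\|^2-\|p\|^2\le\gamma\langle\nabla h(x_0),x_0-p\rangle\le3\gamma\|x_0-p\|^2\le6\gamma\varrho^2,
\]
and $\Psi(x_0)\ge\delta^2-7\gamma\varrho^2=0$. For $(x,s)\in C_\alpha$, we deduce that
\[
s^2\ge f(x)\ge\Psi(x)\ge\frac\gamma4\|x-x_0\|^2 .
\]
By Lemma \ref{le:V}(iii) and \eqref{Ntheta}, the profile is at most $(1+28\theta)^{n/2}\le e^{14n\theta}\le N(\alpha)^{84}$.
\end{proof}

\section{Nondegenerate solutions}\label{s:det}

\begin{assumption}\label{as}
We have $0<J^*<+\infty$, and the following holds at every solution $x^*$.
\begin{enumerate}
\item Exactly one constraint is active. We denote its data by $f,h,a$. The function $f$ is $C^2$ near $x^*$, and $2x^*+\gamma\nabla f(x^*)=0$ for some $\gamma>0$.
\item The compression $M$ of $\Id+\frac\gamma2\nabla^2f(x^*)$ to $(x^*)^\perp$ is positive definite.
\end{enumerate}
\end{assumption}

The solutions are then isolated, hence finitely many. Set $\kappa=\gamma a-1$. The cut $q^*$ of $f$ at $x^*$ satisfies
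\begin{equation}\label{qstar}
\gamma q^*(x)=J^*-J(x)-\kappa\|x-x^*\|^2 .
\end{equation}
The inequality $\kappa\le0$ is the multiplier condition behind hidden convexity in \cite[Theorem 7.2]{BBPR}. If it holds at some solution, then \eqref{qstar} shows that $N(\alpha)=1$ for $0\le\alpha<J^*$. In the remaining case, define
\[
D(x^*)=\sqrt{\frac{\det(M+\kappa\,\Id)}{\det M}},\qquad
\Theta(x^*)=8\Big(1+\frac{\|M\|}\kappa\Big),\qquad
\Delta=\sum_{x^*}D(x^*),
\]
where $M$ and $\kappa$ depend on the solution $x^*$.

\begin{theorem}\label{th:det}
Suppose that Assumption \ref{as} holds, with $\kappa>0$ at every solution. Let $c$ be the constant of Theorem \ref{th:upper}. As $\eps\to0$:
\begin{enumerate}
\item $W(C_{J^*+\eps,\eps})\le(\Delta/2+o(1))\ln(1/\eps)$;
\item $\displaystyle\sum_{x^*}\frac{D(x^*)}{4\ln\Theta(x^*)}-o(1)\le\frac{N(J^*-\eps)}{\ln(1/\eps)}\le c\,n^3(\ln n)\,\Delta+o(1)$;
\item the Cutting spheres algorithm reaches $J(x_k)>J^*-\eps$ within $\frac n2\,3^n\Delta\ln(1/\eps)+O(1)$ iterations.
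\end{enumerate}
The terms $o(1)$ and $O(1)$ depend on the instance.
\end{theorem}

\begin{proof}
Near a solution $x^*$, we use as coordinates the orthogonal projection $y$ of $x$ onto $(x^*)^\perp$ and the number $u=J(x)-J^*$. Thus $x=y+x^*\sqrt{1+(u-\|y\|^2)/J^*}$. With $\|y\|_M^2=\langle My,y\rangle$, Taylor's formula gives
\begin{equation}\label{taylor}
x-x^*-y=O(\|y\|^2+|u|),\qquad\gamma f(x)=\|y\|_M^2-u+o(\|y\|^2+|u|).
\end{equation}
The compression of $\frac\gamma2\nabla^2h(x^*)$ to $(x^*)^\perp$ is $H=M+\kappa\,\Id$.

\smallskip
(i) Let $(x,s)\in E=C_{J^*+\eps,\eps}$. Then $J(x)-J^*\le\eps-s^2\le0$ and $f_i(x)\le a_is^2$ for all $i$. By compactness, $x$ approaches the solution set as $s\to0$, uniformly in $\eps$. Near $x^*$, \eqref{taylor} gives
\begin{equation}\label{tent}
\|y\|_M^2+|u|\le(1+\kappa+o(1))s^2 .
\end{equation}
Since $|u|\ge s^2-\eps$, we obtain $\|y\|_M\le\sqrt\kappa\,s+o(s)+\sqrt\eps$. Let $S$ equal $(\kappa M^{-1})^{1/2}$ on $(x^*)^\perp$ and $0$ on $\R x^*$. Then $x$ is within $o(s)+O(\sqrt\eps)$ of $x^*+sS\B$.

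As in Lemma \ref{le:V}(iii), every $b$ with $d_b(x,s)\le t$ is therefore within $o(t)+O(\sqrt\eps)$ of $x^*+t(\Id+SS^\top)^{1/2}\B$. This ellipsoid contains $B(x^*,t)$ and has volume $D(x^*)\omega_nt^n$. Hence
\[
V_E(t)\le\Delta\big(1+o(1)+O(\sqrt\eps/t)\big)^n\quad\text{as }t\to0,
\]
uniformly in $\eps$. The profile vanishes for $t<\sqrt\eps$, and it is uniformly bounded for $t$ away from $0$. Lemma \ref{le:V}(ii) now gives (i).

\smallskip
(ii) On $C_{J^*-\eps}$ we have $u\le-\eps$, and \eqref{tent} still applies. Thus $s^2\ge c'\eps$ on this set, for some $c'>0$, and $C_{J^*-\eps}\subset C_{J^*+c'\eps,c'\eps}$. The upper bound follows from (i) and Theorem \ref{th:upper}, where $s_0$ can be kept fixed because the sets are nested. (If they are all empty, Lemma \ref{le:r}(iii) gives $N(J^*-\eps)\le n+2$.)

For the lower bound, consider the shells
\[
\Sigma_\delta=\{x\text{ near }x^*\mid u=-\eps,\ \delta/2\le\|y\|_M\le\delta\},\qquad
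\sqrt\eps\ln\frac1\eps\le\delta\le\Big(\ln\frac1\eps\Big)^{-1}.
\]
The error terms below are uniform over this range. Suppose that one cut $q$ removes $x\in\Sigma_\delta$ and $x'\in\Sigma_{\delta'}$, with $\delta'\le\delta$. It must be a cut of $f$. The function $f-q$ is nonnegative, differs from $h$ by an affine function, and is smaller than $f$ at $x$ and $x'$. Hence, uniformly in $\lambda\in\,]0,1[$,
\begin{align*}
\lambda\gamma f(x)+(1-\lambda)\gamma f(x')
&\ge\gamma\big[\lambda h(x)+(1-\lambda)h(x')-h(\lambda x+(1-\lambda)x')\big]\\
&=\lambda(1-\lambda)\big(\|y-y'\|_H^2+o(\delta^2)\big).
\end{align*}
Divide by $\lambda(1-\lambda)$, optimize over $\lambda$, and use \eqref{taylor}. This yields
\begin{equation}\label{pair}
\|y-y'\|_H\le\|y\|_M+\|y'\|_M+o(\delta).
\end{equation}

First take $\delta'=\delta$. In the variable $y$, the part of $\Sigma_\delta$ removed by one cut has $H$-diameter at most $(2+o(1))\delta$. By the isodiametric inequality, its volume is at most $(1+o(1))\omega_{n-1}\delta^{n-1}/\sqrt{\det H}$. The shell has volume at least $\frac12\omega_{n-1}\delta^{n-1}/\sqrt{\det M}$. Removing it thus takes at least $(\frac12-o(1))D(x^*)$ cuts.

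Next, $\|\cdot\|_H\ge\chi\|\cdot\|_M$ with $\chi^2=1+\kappa/\|M\|$. So \eqref{pair} implies
\[
\delta'\ge\frac{\chi-1}{2(\chi+1)}\,\delta-o(\delta),\qquad\text{where}\quad
\frac{2(\chi+1)}{\chi-1}<\frac{8\chi^2}{\chi^2-1}=\Theta(x^*).
\]
If $\delta$ is restricted to integer powers of $\Theta(x^*)$ and $\eps$ is small, no cut meets two shells around $x^*$. There are $(1-o(1))\ln(1/\eps)/(2\ln\Theta(x^*))$ such shells.

Finally, for small $\eps$, no cut meets shells around two different solutions $x^*$ and $x^{**}$. Otherwise there would be cuts $q_k$ of $f$ removing points that tend to $x^*$ and points that tend to $x^{**}$. Their affine parts minorize $h$ and are asymptotically tight at $x^*$, so $q_k\to q^*$ locally uniformly. Then $q^*(x^{**})\ge0$, which contradicts \eqref{qstar}. Summing over all shells gives the lower bound.

\smallskip
(iii) We may assume that no iterate is feasible. By \cite[Theorem 5.3]{BBPR}, the iterates satisfy $J(x_k)\le J^*$ and approach the solution set. For large $k$ with $x_k$ near $x^*$, only $f$ is violated, and
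\[
v_k:=\gamma f(x_k)=(1+o(1))\big(\|y_k\|_M^2+|u_k|\big).
\]
Consider those of these iterates with $v_k\in[\delta^2,e^{2/n}\delta^2]$. They satisfy $\|y_k\|_M\le(e^{1/n}+o(1))\delta$. If $j<k$ are two of them, the cut at $x_j$ does not remove $x_k$, so
\[
\delta^2\le\gamma\big[h(x_k)-h(x_j)-\langle\nabla h(x_j),x_k-x_j\rangle\big]=\|y_k-y_j\|_H^2+o(\delta^2).
\]
The $H$-balls of radius $(\frac12-o(1))\delta$ around the $y_k$ are therefore disjoint. They lie in an $M$-ball of radius $(e^{1/n}+\frac12+o(1))\delta$. For small $\delta$, their number is at most
\[
D(x^*)\big(2e^{1/n}+1+o(1)\big)^{n-1}\le3^nD(x^*).
\]
Thus at most $\frac n23^n\Delta\ln(1/\eps)+O(1)$ iterates have $v_k\ge\eps/2$. Beyond a fixed index, $v_k<\eps/2$ implies $|u_k|<\eps$.
\end{proof}

\section{Maximizing the norm over a polytope}\label{s:poly}

The hard step of the inexact algorithm in \cite[Sections 7.2 and 8]{BBPR} is to maximize $J$ over a polyhedron. Let $\Pi\subset B(0,R)$ be a polytope with $k$ vertices, given by an oracle that returns a vertex maximizing any linear function. Reverse search lists the vertices efficiently if $\Pi$ is simple and is given by inequalities \cite{AF}. In the oracle model, the bounds of \cite{BKK} for learning the vertices have an exponent of $k$ that grows polynomially with the inverse accuracy. The bound of \cite{PW} for inscribed polytopes is $O(k^{\lfloor n/2\rfloor})$. For finding a farthest vertex, Theorem \ref{th:level} gives a bound linear in $k$.

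\begin{corollary}
With probability at least $9/10$, a vertex $v$ with $J(v)\ge\max_\Pi J-2\eps$ can be found using $O(kL^2\ell\ln\ell)=\widetilde O(kn^2)$ oracle calls in expectation. The number $k$ need not be known.
\end{corollary}

\begin{proof}
For $\alpha\in[0,R^2]$, take $f_1=\operatorname{dist}(\cdot,\Pi)$ with $a_1=0$, and $f_2=\alpha-J$ with $a_2=1$. Then $K_\alpha=(\Pi\cap\lev\alpha J)\times\{\alpha\}$, and \eqref{R} maximizes $\langle b,\cdot\rangle$ over $\Pi\cap\lev\alpha J$.

Run Algorithm \ref{alg} without its first line, replacing \eqref{R} by an oracle call in the direction $b$. Stop if the returned vertex satisfies $J(v)\ge\alpha-\eps$. Otherwise $v$ solves \eqref{R}, and the algorithm proceeds unchanged.

If $K_\alpha=\varnothing$, the first call stops the test. If $K_\alpha\ne\varnothing$ and $\max_\Pi J\ge\alpha$, then $\Pi$ meets the sphere $\{J=\alpha\}$, so a vertex is found with probability at least $1-\eta$. The extreme points of $K_\alpha$ with positive height come from vertices of $\Pi$. Lemma \ref{le:V}(iii) with $S_l=0$ therefore gives a set $E$ with $\Omega(E)\le1+2kL$ in Theorem \ref{th:level}(iii). Bisection over the levels $\alpha_l$, with $\eta=1/(10\ell)$, completes the proof.
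\end{proof}

\section{Conclusions}
Problem \eqref{P} can be solved globally without nonconvex subproblems and without storing cuts. The number of convex programs is bounded by the hyperbolic mean width of the relaxed set, up to polynomial factors. In exchange, the output satisfies the constraints only up to $a_i\eps$, and its optimality is guaranteed only in probability. The width itself can be exponential in $n$, as Proposition \ref{pr:worst} requires.

Two questions remain open. The lower bound in Theorem \ref{th:det} assumes one active constraint, and with several of them, cuts taken at different points may combine more efficiently. Also, the exponent in Theorem \ref{th:lower}(ii) was not optimized, and we do not know its best value.

\begin{thebibliography}{99}\small

\bibitem{AFM} S. Arya, G. D. da Fonseca, and D. M. Mount. Economical convex coverings and applications. In \emph{Proc. SODA}, 2023.

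\bibitem{AF} D. Avis and K. Fukuda. A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. \emph{Discrete Comput. Geom.}, 8:295--313, 1992.

\bibitem{BCG} F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In \emph{Proc. NeurIPS}, 2021.

\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.

\bibitem{BBPR} E. Bednarczuk, G. Bruccola, J.-Ch. Pesquet, and K. Rutkowski. Outer approximation scheme for weakly convex constrained optimization problems. arXiv:2409.14895, 2024.

\bibitem{BKK} C. Bhattacharyya, R. Kannan, and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

\bibitem{BC} L. Breiman and A. Cutler. A deterministic algorithm for global optimization. \emph{Math. Program.}, 58:179--199, 1993.

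\bibitem{Bruccola} G. Bruccola. Global solutions for the sensors placement problem via weakly convex optimization. arXiv:2607.15821, 2026.

\bibitem{DK} K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. \emph{J. Global Optim.}, 5:253--265, 1994.

\bibitem{FGF} J. M. Fowkes, N. I. M. Gould, and C. L. Farmer. A branch and bound algorithm for the global optimization of Hessian Lipschitz continuous functions. \emph{J. Global Optim.}, 56:1791--1815, 2013.

\bibitem{HJL} P. Hansen, B. Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. \emph{Math. Oper. Res.}, 16:334--350, 1991.

\bibitem{KB} R. Kannan and P. I. Barton. The cluster problem in constrained global optimization. \emph{J. Global Optim.}, 69:629--676, 2017.

\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

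\bibitem{MP} E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 19:451--458, 1992.

\bibitem{NNR} M. Nasz\'odi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. \emph{Amer. J. Math.}, 142:809--820, 2020.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Neumaier} A. Neumaier. Complete search in continuous global optimization and constraint satisfaction. \emph{Acta Numer.}, 13:271--369, 2004.

\bibitem{PW} M. Prabhu and D. Woodruff. Learning multiple secrets in Mastermind. arXiv:2409.06453, 2024.

\bibitem{Rogers} C. A. Rogers. A note on coverings. \emph{Mathematika}, 4:1--6, 1957.

\bibitem{Santalo} L. A. Santal\'o. \emph{Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.

\bibitem{SJ} A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}, 82:93--133, 1989.

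\bibitem{WSB} A. Wechsung, S. D. Schaber, and P. I. Barton. The cluster problem revisited. \emph{J. Global Optim.}, 58:429--438, 2014.

\bibitem{Zhao} R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

\end{thebibliography}

\end{document}
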